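# Treewidth-Aware Proof Complexity in ASP: Even Few Positive Cycles are Hard for Loop Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Fandinno and Hecher showed that consistency of a normal logic program can be decided in time exponential in $k\log\ell$. Here $k$ is the treewidth, and $\ell\ge2$ bounds the size of the strongly-connected components of the positive dependency graph. We ask whether conflict-driven answer set solvers can meet this bound. These solvers reason by resolution from the completion and the loop formulas, and we show unconditionally that such reasoning cannot.

If each atom heads at most $d$ rules, for a fixed $d\ge2$, the worst-case size of a shortest refutation is $2^{\Theta(k\ell)}$. This holds up to polynomial factors, for all sufficiently large $k$ and $\ell$. The number of loop formulas does not explain the gap. We give programs with $n$ atoms, treewidth at most 23, and at most $n$ loops that need refutations of size $n^{\Omega(\log n)}$, even in cutting planes. This is optimal for fixed treewidth and polynomially many loops. With level mappings, the same programs have resolution refutations of polynomial size.

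## 1 Introduction

Solvers for Answer Set Programming (ASP) often perform far better than the worst case suggests, and structural parameters are a common way to explain this. Fandinno and Hecher [1] combine two such parameters: the treewidth $k$ and the size $\ell$ of the largest strongly-connected component (SCC) of the positive dependency graph. For $\ell\ge2$, they decide consistency of normal programs in time $2^{O(k\log\ell)}$ times a polynomial. They do so both by dynamic programming and by a reduction to SAT.

Both methods assign a *level* to each atom. Native solvers such as clasp [2] do not. They apply resolution to Clark's completion and add *loop formulas* [3] on demand. For SAT, the distinction between dynamic programming and resolution is harmless, because an unsatisfiable formula with $N$ variables and treewidth $k$ has a resolution refutation of size $2^{O(k)}N$ [4]. This suggests the following question.

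> *What do treewidth and SCC size guarantee for reasoning with loop formulas?*

We measure the shortest refutation that this reasoning allows. Our lower bounds therefore hold for every branching, learning, and restart strategy, and they need no complexity assumption. Our upper bounds assert that short refutations exist.

**Contributions.** All results concern inconsistent normal programs. We write $n$ for the number of atoms.

1. For every fixed bound $d\ge2$ on the number of rules per atom, and sufficiently large $k$ and $\ell$, the worst-case refutation size is $2^{\Theta(k\ell)}$ up to polynomial factors. The factor $\log\ell$ of [1] thus becomes $\ell$.
2. For every fixed treewidth bound $k\ge23$ and polynomially many loops, the worst-case refutation size is $n^{\Theta(\log n)}$. So small treewidth does not give polynomial refutations even when all loop formulas can be listed in advance. The lower bound extends to cutting planes.
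3. Resolution on a level-mapping encoding polynomially simulates resolution with loop formulas. It also refutes the hard programs of item 2 in polynomial size.

**Related Work.** The bounds of [1] were complemented by further treewidth-aware reductions and by conditional lower bounds on running time [5, 6]. Proof complexity in ASP has been studied for tableau calculi [7, 8] and for certification formats [9]. We know of no earlier analysis of it in terms of treewidth and SCC size.

Lifschitz and Razborov [10] explain why exponentially many loop formulas can be necessary. In satisfiability modulo theories, exponential lower bounds are obtained by counting indispensable theory lemmas [11]. Such counting cannot exceed the number of available clauses, which is at most $n2^{\ell}$ for loop formulas, and polynomial in item 2. Both of our lower bounds go beyond it.

Long completion clauses are a separate obstacle, related to resolution under bounded incidence treewidth [12]. They play no role in our hard programs, which have at most three rules per atom.

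Our tools are Tseitin formulas [13], the size–width method [14], the game view of resolution [15, 16], and lifting with the index gadget [17, 18].

## 2 Background

**Answer Set Programming.** A *normal program* $\Pi$ is a finite set of rules $r$ of the form
$$a\leftarrow b_1,\dots,b_p,\neg c_1,\dots,\neg c_q,$$
where the atoms are distinct and the head $a$ may be absent. We put $B_r^+=\{b_1,\dots,b_p\}$ and write $\|\Pi\|$ for the size of $\Pi$. The program has *at most $d$ rules per atom* if each atom is the head of at most $d$ rules. To *guess* an atom $x$ means to add the rules $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$, with a fresh atom $\bar x$.

The *positive dependency graph* $D_\Pi$ has the atoms as vertices, and an arc from each $b\in B_r^+$ to the head of $r$. The *SCC size* of $\Pi$ is the largest number of atoms in an SCC of $D_\Pi$. (The parameter in [1] is larger by one.) A *loop* is a set of at least two atoms that induces a strongly connected subgraph.

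Let $I$ be a model of $\Pi$, given as its set of true atoms. The atoms *proven* in $I$ are obtained one at a time: the head of $r$ may be added if the body of $r$ is true in $I$ and all atoms of $B_r^+$ are already proven. The model $I$ is an *answer set* if all its atoms are proven. A program without answer sets is *inconsistent*.

**Tree Decompositions (TDs).** The *primal graph* of $\Pi$ joins two atoms if they share a rule. A TD $(T,\chi)$ assigns a bag $\chi(t)$ of atoms to each node $t$ of a rooted tree $T$. Each edge of the primal graph lies in a bag, and the bags containing a given atom form a nonempty subtree. The *treewidth* of $\Pi$ is the least possible maximum bag size, minus one. The treewidth of a CNF is defined likewise.

For upper bounds we fix a TD of optimal width with $O(n)$ nodes and at most two children per node. We assign each rule to one node whose bag contains its atoms. Then $\Pi_{\le t}$ denotes the rules assigned in the subtree of $t$, and $\chi_{\le t}$ denotes the union of the bags in that subtree. A strongly connected set of atoms is connected in the primal graph, so the bags that meet it form a subtree.

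**Resolution.** A *derivation* from a CNF $F$ is a sequence of clauses, each of which belongs to $F$ or is entailed by at most two earlier clauses. A non-valid clause entailed by two clauses contains one of them or a resolvent, so this is resolution with weakening. A *refutation* derives the empty clause. Its *size* is its number of clauses, and its *width* is the length of its longest clause. Derivations are preserved when we substitute constants or literals for variables and delete valid clauses.

Let $\Gamma$ be a set of Boolean constraints. A *local refutation* of $\Gamma$ is a refutation from all clauses that are entailed by a single member of $\Gamma$.

We describe derivations by *searchers* [15]. A searcher is an algorithm whose configuration includes a partial assignment, its *memory*. It may query a variable and store the answer, and it may erase entries. Answers are adversarial, so an erased variable may later receive a different value. The searcher stops when its memory falsifies a clause of $F$.

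If a searcher always stops, its reachable configurations form an acyclic graph. Negating their memories gives a derivation of the negated initial memory. Its size is at most twice the number of configurations.

**Loop Refutations.** For a set $U$ of atoms, let $\mathrm{ES}(U)$ be the set of rules $r$ with head in $U$ and $B_r^+\cap U=\emptyset$. These are the *external supports* of $U$. The CNF $\Lambda(\Pi)$ uses the atoms and one variable $\beta_r$ per rule. It consists of the clauses expressing

$$\beta_r\leftrightarrow\text{body of }r\qquad\text{for each rule }r,\tag{1}$$

$$\beta_r\rightarrow a\ \text{ if $r$ has head $a$},\qquad \neg\beta_r\ \text{ if $r$ has no head},\tag{2}$$

$$a\rightarrow\bigvee_{r\in \mathrm{ES}(U)}\beta_r\qquad\text{for each set $U$ of atoms and each }a\in U.\tag{3}$$

In (3), singletons give the support clauses of the completion, and loops give the loop formulas. A *loop refutation* of $\Pi$ is a refutation of $\Lambda(\Pi)$. Only the clauses it uses count towards its size.

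A run of the conflict-driven algorithm of [2] on an inconsistent program yields a loop refutation of size polynomial in the running time. That algorithm shares one variable between identical bodies. This does not affect our lower bounds, since our substitutions treat identical bodies identically. Techniques that introduce further variables lie outside the model.

**Lemma 1 (cf. [3]).** *Let $I$ be a model of $\Pi$, and give each $\beta_r$ the truth value of the body of $r$.*

*(i) Clauses (1) and (2) hold. So does each clause (3) whose atom $a$ is false or proven.*

*(ii) If $I$ is not an answer set, then for some loop or singleton $U\subseteq I$, all rules of $\mathrm{ES}(U)$ have false bodies.*

*Proof.* For (i), only the case of a proven atom $a$ needs an argument. The first atom of $U$ to be proven is proven by a rule of $\mathrm{ES}(U)$ with a true body.

For (ii), consider the subgraph of $D_\Pi$ induced by the unproven atoms of $I$. Let $U$ be an SCC of this subgraph without incoming arcs. A rule of $\mathrm{ES}(U)$ with a true body would have only proven atoms in its positive body, and so would prove its head. ∎

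## 3 Refuting SCC-bounded Programs

This section determines the cost of loop refutations in terms of both parameters.

**Theorem 1 (Refutation Size of SCC-bounded ASP).**

*(a) Let $\Pi$ be an inconsistent normal program of treewidth at most $k$ and SCC size at most $\ell$, with at most $d$ rules per atom. Then $\Pi$ has a loop refutation of size $(d+3)^{3(k+1)\ell}\cdot\mathrm{poly}(\|\Pi\|)$.*

*(b) There are constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $\ell\ge8$, some inconsistent normal program of treewidth at most $k$ and SCC size at most $\ell$ has no loop refutation of size below $2^{ck\ell}$. This program has size $O(k\ell)$ and at most two rules per atom.*

### 3.1 A Refutation Guided Along a Tree Decomposition

A *certificate* for an SCC $C$ assigns all atoms of $C$. For each true atom $a$, it also sets $\beta_r=1$ for one chosen rule $r$ with head $a$. We require an ordering of the true atoms in which, for each such $a$ and $r$, every true atom of $B_r^+\cap C$ precedes $a$.

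A searcher obtains a certificate as follows. It queries the atoms of $C$ and lets $U$ be the set of true ones. While $U\ne\emptyset$, it queries the variables $\beta_r$ with $r\in\mathrm{ES}(U)$ in a fixed order. If all are false, a clause (3) is falsified. Otherwise it keeps the first true one, erases the false ones, and removes the corresponding head from $U$.

At any time, each atom of $C$ is unqueried, false, in $U$, or equipped with one of at most $d$ rules. This subroutine therefore has $(d+3)^\ell\cdot\mathrm{poly}(\|\Pi\|)$ configurations.

*Proof of Theorem 1(a).* A *record* for a set $X$ of atoms consists of one certificate for each SCC that meets $X$. A record for all atoms is *full*. A record covering the atoms of $r$ *violates* $r$ if its atom values falsify $r$, or if it sets $\beta_r=1$ although the body of $r$ is false. In either case, a clause (1) or (2) is falsified once $\beta_r$ is known.

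Every full record violates some rule. Otherwise its true atoms would form a model, and the chosen rules would prove them, taking the SCCs in topological order.

Call a record for $\chi(t)$ *doomed* if each full extension of it violates a rule of $\Pi_{\le t}$. The searcher first obtains a record for the root bag, which is doomed. At a node $t$, it extends its doomed record to the bags of the children of $t$. If a rule assigned to $t$ is violated, it stops after at most one more query.

Otherwise, we claim that the restriction to the bag of some child is doomed. Suppose not. Then for each child $t'$, this restriction has a full extension $R_{t'}$ that violates no rule of $\Pi_{\le t'}$. Build a full record $R$ by using

- the memory on SCCs that meet $\chi(t)$,
- the record $R_{t'}$ on the other SCCs that meet $\chi_{\le t'}$, and
- the all-false certificate elsewhere.

This is well defined, since an SCC that meets $\chi_{\le t'}$ for two children also meets $\chi(t)$. An SCC that meets both $\chi(t)$ and $\chi_{\le t'}$ also meets $\chi(t')$, so the memory and $R_{t'}$ agree on it. Hence $R$ violates no rule of $\Pi_{\le t}$, a contradiction.

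The searcher moves to such a child and erases the other certificates. It thus stops at a leaf at the latest. It never holds more than $3(k+1)$ complete or partial certificates, which gives the bound. ∎

### 3.2 Hiding Parities in Components

For the lower bound, each SCC checks a parity of $\Theta(\ell)$ atoms while occupying only constantly many places in each bag. All its atoms must be true, so their values reveal no partial sum.

There is an $\varepsilon>0$ such that, for every sufficiently large even $K$, some 3-regular graph $H$ on $K$ vertices has the following property [19]: every set $S$ of at most $K/2$ vertices is left by at least $\varepsilon|S|$ edges. Fix such an $H$, an integer $m\ge1$, and charges $\gamma(v)\in\{0,1\}$ on the vertices with odd sum.

The program $\Pi_{H,m}$ guesses atoms $x_{e,i}$ for each edge $e$ and $1\le i\le m$. For a vertex $v$, list the $3m$ atoms of its incident edges as $y_{v,1},\dots,y_{v,3m}$, by increasing $i$. For $b\in\{0,1\}$ and $1\le j\le3m$, add the rules

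$$t^b_{v,j}\leftarrow t^b_{v,j-1},\neg y_{v,j},\qquad\quad t^b_{v,j}\leftarrow t^{1-b}_{v,j-1},\,y_{v,j},\tag{4}$$

$$t^0_{v,0}\leftarrow,\qquad\quad t^1_{v,0}\leftarrow t^{\gamma(v)}_{v,3m},\qquad\quad\leftarrow\neg t^1_{v,0}.\tag{5}$$

Let $P_v$ be the constraint $\sum_j y_{v,j}\equiv\gamma(v)\pmod2$.

**Example 1.** Consider a shortened gadget with two inputs and charge 0, where $y_1$ is true and $y_2$ is false. Starting from the fact, we prove $t^0_0,t^1_1,t^1_2$. The remaining atoms $t^1_0,t^0_1,t^0_2$ only support each other along a positive cycle.

**Lemma 2 (Correctness and Treewidth).** *The program $\Pi_{H,m}$ is inconsistent, has treewidth below $12K$, and has SCC size at most $6m+2$. Each of its loop refutations yields a local refutation of $\{P_v\}_v$ that is no larger.*

*Proof.* Let $p_j$ be the parity of $y_{v,1}+\dots+y_{v,j}$. Before $t^1_{v,0}$ is proven, the only provable $t$-atoms of $v$ are the atoms $t^{p_j}_{v,j}$. So an answer set would satisfy every $P_v$. Summing these constraints gives $0\equiv1$.

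Substitute $1$ for every $t$-atom, $\neg x_{e,i}$ for $\bar x_{e,i}$, and the resulting value of the body for each $\beta_r$. Each such value is a constant or a literal. Every assignment to the $x$-atoms now gives a model in which the true guessed atoms are proven. If the assignment satisfies $P_v$, we can prove all atoms $t^{p_j}_{v,j}$, then $t^1_{v,0}$, and then all atoms $t^{1-p_j}_{v,j}$. By Lemma 1(i), each substituted clause of $\Lambda(\Pi_{H,m})$ is valid or entailed by one $P_v$.

Each nontrivial SCC consists of $t$-atoms of a single vertex. For the treewidth, take a path of $m$ bags. Bag $i$ contains all atoms $x_{e,i}$ and $\bar x_{e,i}$, all $t^b_{v,j}$ with $3i-3\le j\le3i$, and all $t^1_{v,0}$. It has at most $3K+8K+K$ atoms. ∎

*Proof of Theorem 1(b).* Let $K$ be the largest even number with $12K\le k$, and let $m=\lfloor(\ell-2)/6\rfloor$. By Lemma 2, it suffices to bound local refutations of $\{P_v\}_v$. We follow the argument of [14].

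Let $\mu(C)$ be the least number of constraints $P_v$ that entail the clause $C$. This measure is subadditive and is at most 1 on initial clauses. It equals $K$ on the empty clause, because $H$ is connected. So some clause $C$ of the refutation has $K/3<\mu(C)\le2K/3$.

Let $S$ be a smallest set of vertices whose constraints entail $C$, and let $v\in S$. Some assignment falsifies $C$ and satisfies the constraints of $S\setminus\{v\}$, so it violates $P_v$. Flipping any variable on an edge from $v$ to the complement of $S$ satisfies all constraints of $S$, and hence satisfies $C$. Thus $C$ contains all variables on edges that leave $S$, and the width is at least $\varepsilon Km/3$.

By [14], a CNF with $N$ variables and clauses of length at most $w_0$ that requires width $w\ge w_0$ requires size $2^{\Omega((w-w_0)^2/N)}$. Here $N=3Km/2$. We may take $w_0=3m$, since each non-valid consequence of $P_v$ contains a consequence on the variables of $P_v$. For $K\ge18/\varepsilon$, the size is $2^{\Omega(Km)}=2^{\Omega(k\ell)}$. ∎

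## 4 Refuting Programs with Few Loops

The components above contain exponentially many loops in $\ell$. One might hope that constant treewidth gives polynomial refutations once there are few loops. It gives exactly quasi-polynomial ones.

**Theorem 2 (Refutation Size with Few Loops).**

*(a) For infinitely many $n$, there is an inconsistent normal program with $n$ atoms, at most $n$ loops, treewidth at most 23, and at most three rules per atom, all of whose loop refutations have size $n^{\Omega(\log n)}$.*

*(b) For each fixed $k$, every inconsistent normal program with $n\ge2$ atoms, $L$ loops, and treewidth at most $k$ has a loop refutation of size $(n+L)^{O(\log n)}$.*

### 4.1 Tree-like Constraints of Logarithmic Width

Take the complete 4-ary tree of height $h\ge1$. The first two children of an inner node are its *0-children*, and the other two are its *1-children*. Each leaf $v$ carries a variable $z_v$. We define two *terms*, that is, conjunctions of literals, for each node. For a leaf, let
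$$A_0(v)=\neg z_v,\qquad A_1(v)=z_v.$$
For an inner node $v$ and $b\in\{0,1\}$, let
$$A_b(v)=A_0(c)\wedge A_0(c'),\qquad\text{where $c,c'$ are the $b$-children of $v$}.$$
The system $\Gamma_h$ consists of the two constraints $A_0(\mathrm{root})$ and $A_1(\mathrm{root})$, together with

$$\bigvee_{c\text{ child of }v}A_1(c)\qquad\text{for each inner node }v.\tag{6}$$

The system is unsatisfiable. If both terms of an inner node hold, then $A_0(c)$ holds for all its children $c$. By (6), both terms then hold for some child. Starting at the root, we reach a leaf where this is impossible.

**Example 2.** The system $\Gamma_1$ consists of $\neg z_1\wedge\neg z_2$, $\ \neg z_3\wedge\neg z_4$, and $z_1\vee z_2\vee z_3\vee z_4$. In $\Gamma_2$, constraint (6) for the root is $\bigvee_{c=1}^4(\neg z_{c3}\wedge\neg z_{c4})$. No variable records which of its four terms holds.

**Lemma 3 (Width).** *Every local refutation of $\Gamma_h$ has width at least $h$.*

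*Proof.* We construct an adversary strategy in the sense of [16]. The counting resembles the classical pebbling bound for trees.

Let $\rho$ be a partial assignment to the variables below $v$. Call it *$b$-extendable at $v$* if some extension satisfies $A_b(v)$ and all constraints (6) of nodes in the subtree of $v$, including $v$. Write $\rho_c$ for the restriction of $\rho$ to the variables below a child $c$.

We define *flexible* assignments recursively. At a leaf, only the empty assignment is flexible. At an inner node, $\rho$ is flexible if

- $\rho_c$ is 0-extendable at $c$ for every child $c$, and
- for each $b\in\{0,1\}$, there is a $b$-child $c$ at which $\rho_c$ is flexible.

We prove three claims by induction on the height $j$ of $v$.

1. Every flexible assignment is both 0-extendable and 1-extendable.
2. The empty assignment is flexible, and so is every restriction of a flexible assignment.
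3. If $\rho$ is flexible and $|\rho|<j$, then $\rho$ has a flexible extension to any one further variable below $v$.

All three are immediate at a leaf. Let $v$ be an inner node.

For Claim 1, fix $b$ and choose a $(1-b)$-child $c$ with $\rho_c$ flexible. Use a 1-extension at $c$ and 0-extensions at the other three children. The result satisfies (6) at $v$, and it satisfies $A_b(v)$.

Claim 2 follows from the definition and from Claims 1 and 2 for the children.

For Claim 3, let the new variable lie below the $b$-child $c$, and let $c'$ be the other $b$-child. If $\rho_c$ is flexible and $|\rho_c|<j-1$, extend $\rho_c$ flexibly by induction. It remains 0-extendable by Claim 1.

In the remaining cases, $\rho_{c'}$ is flexible. If $\rho_c$ is not flexible, this holds by definition. If $|\rho_c|\ge j-1$, it holds because $\rho_{c'}$ is empty. So we may give the new variable its value in a 0-extension of $\rho_c$. This proves Claim 3.

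Now suppose a local refutation has width below $h$. We walk from the empty clause towards the initial clauses, maintaining an assignment that is flexible at the root and falsifies the current clause. By Claim 2, we may restrict it to the variables of that clause. By Claim 3, we may then extend it to the resolved variable, if there is one. It now falsifies a premise, to which we move.

Eventually a flexible assignment falsifies an initial clause. But by Claim 1, each single constraint of $\Gamma_h$ is satisfied by some extension of that assignment. This is a contradiction. ∎

### 4.2 Reduction to Normal ASP

We now build a program $\Pi_{h,m}$ for $m\ge2$. Positive cycles enforce (6) without recording the chosen term. Each variable is replaced by $m$ candidates and a selector, which turns width into size.

For each variable $z$ of $\Gamma_h$ and $1\le i\le m$, guess atoms $x_{z,i}$ and $s_{z,i}$. The following rules require at least one selected index:

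$$o_{z,i}\leftarrow s_{z,i},\qquad o_{z,i}\leftarrow o_{z,i-1}\ \ (i>1),\qquad\leftarrow\neg o_{z,m}.\tag{7}$$

The terms *used* in $\Gamma_h$ are $A_0(\mathrm{root})$ and all terms $A_1(v)$. Each literal occurs in exactly one used term. For a used term $A$, list the pairs $(\lambda,i)$, where $\lambda$ is a literal of $A$ and $1\le i\le m$. Order them by leaf from left to right, and then by $i$.

The $j$-th pair receives an atom $u_{A,j}$. These atoms form the *chain* of $A$, and $g_A$ denotes its last atom. If the $j$-th pair is $(\lambda,i)$ and $\lambda$ has variable $z$, let $\lambda_i$ be $\lambda$ with $z$ replaced by $x_{z,i}$. We add

$$u_{A,j}\leftarrow u_{A,j-1},\neg s_{z,i},\qquad u_{A,j}\leftarrow u_{A,j-1},\lambda_i,\qquad\leftarrow\neg g_A.\tag{8}$$

Finally, order the four terms of each constraint (6) cyclically. If $A'$ immediately precedes $A$, add for every $j$ the rule

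$$u_{A,j}\leftarrow u_{A,j-1},\,g_{A'}.\tag{9}$$

In (8) and (9), the atom $u_{A,0}$ is omitted. A true term proves its own chain by (8), and this releases the other three chains by (9).

**Correctness and Treewidth.** A *selection* $\iota$ chooses an index $\iota(z)$ for each variable $z$. Together with values $x$ for the atoms $x_{z,i}$, it *induces* the assignment $z\mapsto x_{z,\iota(z)}$.

It also defines an assignment $\theta(\iota,x)$ to the variables of $\Lambda(\Pi_{h,m})$. The atom $s_{z,i}$ is true iff $i=\iota(z)$, and $o_{z,i}$ is true iff $i\ge\iota(z)$. Barred atoms take the complementary values, and all chain atoms are true. Each $\beta_r$ takes the value of its body.

By inspection of the rules, each variable of $\Lambda(\Pi_{h,m})$ either depends only on $\iota$, or equals one fixed literal on the $x$-atoms.

**Lemma 4 (Correctness).** *The program $\Pi_{h,m}$ is inconsistent. For each clause $C$ of $\Lambda(\Pi_{h,m})$, there is a constraint of $\Gamma_h$ such that $\theta(\iota,x)$ satisfies $C$ whenever the induced assignment satisfies that constraint.*

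*Proof.* Suppose there is an answer set. By (7), we can choose a selection $\iota$ for which all atoms $s_{z,\iota(z)}$ are true. All atoms $g_A$ are true and hence proven.

Among the four terms of a constraint (6), take the term $A$ whose atom $g_A$ is proven first. Its entire chain is proven without (9). At each selected pair, the second rule of (8) must be used, so the induced assignment satisfies $A$. The same reasoning applies to the two root terms. Thus $\Gamma_h$ would be satisfiable.

For the second claim, observe that $\theta(\iota,x)$ gives a model in which all true atoms outside the chains are proven. If the induced assignment satisfies a constraint, then (8) proves the chain of a true term of that constraint. Rules (9) then prove its other chains, if there are any. Now apply Lemma 1(i). ∎

**Lemma 5 (Treewidth and Loops).** *The program $\Pi_{h,m}$ has $7\cdot4^hm$ atoms, at most $2^{6h}m^4$ loops, and treewidth at most 23.*

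*Proof.* Each pair $(z,i)$ contributes four guessed atoms, one $o$-atom, and two chain atoms.

Every loop lies in the four chains of one constraint (6). The only successor of a non-final chain atom in the dependency graph is the next atom of its chain. The successors of $g_A$ lie in the next chain. So a loop consists of one nonempty suffix of each of the four chains. There are fewer than $4^h$ inner nodes, and each chain has at most $2^hm$ atoms. This gives the bound on loops.

For the treewidth, associate each rule with the leaf whose variable or pair it concerns. Associate $\leftarrow\neg g_A$ with the last leaf of $A$. Let $\partial(v)$ be the set of atoms that occur both in a rule associated with a leaf below $v$ and in a rule associated with another leaf, not below $v$.

By induction, each literal below $v$ belongs to $A_0(v)$, to $A_1(v)$, or to $A_1(w)$ for a proper descendant $w$ of $v$. Chains of the last kind occur only in rules below $v$. Hence only two used terms can contribute to $\partial(v)$: the term $A_1(v)$ and the used term that contains $A_0(v)$.

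For each such term $A$, the pairs below $v$ form an interval $[j_1,j_2]$ of its list. The corresponding rules can share only $u_{A,j_1-1}$, $u_{A,j_2}$, and $g_{A'}$ with the rules not below $v$. So $|\partial(v)|\le6$.

Give each inner node the bag $\bigcup_c\partial(c)$, taken over its four children. It has at most 24 atoms and contains the node's own boundary. Replace each leaf $v$ by a path of $m$ bags. Bag $i$ contains

- the set $\partial(v)$,
- the four guessed atoms with index $(z_v,i)$, together with $o_{z_v,i-1}$ and $o_{z_v,i}$, and
- the chain atoms of the pairs $(z_v,i)$ and $(\neg z_v,i)$, together with their predecessors.

Atoms that do not exist are omitted, and at most 16 remain. Every rule lies in one of these bags. An atom shared by several leaves occurs exactly along the subtree that connects them. Thus we have a TD of width at most 23. ∎

*Proof of Theorem 2(a).* Fix an integer $\Delta\ge1$ and put $m=4^{\Delta h}$. Add facts on fresh atoms until the program has $n=2^{6h}m^4$ atoms, and let $\theta$ make these atoms true. Then $h=\Theta(\log n)$. By Lemmas 4 and 5, only the size bound remains. We use a random restriction, as is usual for the index gadget (cf. [18]).

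Choose $\iota$ uniformly. Set each $x_{z,i}$ with $i\ne\iota(z)$ to an independent random bit, and rename $x_{z,\iota(z)}$ to $z$. By Lemma 4, applying $\theta$ turns any loop refutation into a local refutation of $\Gamma_h$. By Lemma 3, some clause always becomes a non-valid clause with at least $h$ literals.

We bound the probability that this happens to a fixed clause $C$. The literals on $x$-atoms that arise from $C$ do not depend on $\iota$. If two of them are complementary, the probability is zero. Otherwise, let $j_z$ of them concern the atoms $x_{z,1},\dots,x_{z,m}$.

Put $Y_z=0$ if a random bit satisfies one of these $j_z$ literals. Otherwise put $Y_z=m/2$ if $x_{z,\iota(z)}$ occurs among them, and $Y_z=1$ if it does not. The variables $Y_z$ are independent, and
$$\mathbb E[Y_z]=\Bigl(1-\frac{j_z}{m}\Bigr)2^{-j_z}+\frac{j_z}{m}\,2^{-(j_z-1)}\,\frac m2\ \le\ (1+j_z)\,2^{-j_z}\ \le\ 1.$$

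If $C$ survives with at least $h$ literals, then $\prod_zY_z\ge(m/2)^h$. By Markov's inequality, this has probability at most $(2/m)^h$. So the refutation has at least $(m/2)^h=n^{\Omega(\log n)}$ clauses. ∎

The bound also applies when loop formulas are used as linear inequalities. A *cutting planes refutation* of $\Lambda(\Pi)$ is a sequence of linear inequalities in its variables that ends with an unsatisfiable one. Each inequality expresses a clause of $\Lambda(\Pi)$ or follows over $\{0,1\}$ from at most two earlier inequalities.

**Corollary 1 (Cutting Planes).** *For a sufficiently large constant $\Delta$, the programs $\Pi$ constructed for Theorem 2(a) require cutting planes refutations of $\Lambda(\Pi)$ with $n^{\Omega(\log n)}$ inequalities.*

*Proof.* A *triangle* is a set $\{(\iota,x):f(\iota)<g(x)\}$, where $f$ and $g$ are real-valued. A *triangle-dag* for a system $\Gamma$ is an acyclic graph labelled by triangles with three properties. The root triangle contains all pairs. Each inner triangle is covered by the triangles of its at most two children. For each sink, one constraint of $\Gamma$ is violated by all assignments induced by its triangle.

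We use the lifting theorem of Garg, Göös, Kamath, and Sokolov [17]. Suppose $\Gamma$ has $N$ variables and requires local refutations of width $w$. If $m=N^\Delta$ for a sufficiently large constant $\Delta$, then every triangle-dag for $\Gamma$ has size $N^{\Omega(w)}$. (Their conjunction-dags are local refutations with negated labels.)

Under $\theta$, each variable depends only on $\iota$ or only on $x$. So the pairs that violate a linear inequality form a triangle. By Lemma 4, a cutting planes refutation thus gives a triangle-dag for $\Gamma_h$. Here $N=4^h$, and $w\ge h$ by Lemma 3. ∎

### 4.3 A Matching Upper Bound

Let $\mathcal L$ consist of all loops and singletons, so that $|\mathcal L|=n+L$. For a node $t$ of the TD, a *$t$-piece* is a set $X=U\cap\chi_{\le t}$, where $U\in\mathcal L$ meets $\chi(t)$. Its *type* consists of $W=X\cap\chi(t)$ and the reachability relation on $W$ in $D_\Pi[X]$. For fixed $k$, there are constantly many types at each node.

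**Lemma 6 (Exchange).** *Let $U\in\mathcal L$ have the $t$-piece $X$. Let $X'$ be a $t$-piece of the same type, and put $U'=(U\setminus X)\cup X'$. Then $U'\in\mathcal L$ and*
$$\mathrm{ES}(U')\setminus\Pi_{\le t}=\mathrm{ES}(U)\setminus\Pi_{\le t}.$$
*If $U$ meets the bag of the parent of $t$, then the pieces of $U$ and $U'$ at that parent have the same type.*

*Proof.* The sets $U$ and $U'$ differ only in $\chi_{\le t}\setminus\chi(t)$. These atoms occur only in rules of $\Pi_{\le t}$, which gives the equation. They also have no neighbours outside $\chi_{\le t}$.

Consider a path in $U$ whose ends lie outside $\chi_{\le t}\setminus\chi(t)$. Each of its visits to that set is entered from $W$ and left to $W$. So the path can be rerouted through $X'$, and the converse holds by symmetry. This proves the claim about the parent.

Finally, $X'$ is the piece of a strongly connected set. Hence each of its atoms reaches $W$ and is reached from $W$ within $X'$. Together with the rerouting, this shows $U'\in\mathcal L$. ∎

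*Proof of Theorem 2(b).* The searcher visits the TD in post-order, taking larger subtrees first. A visited node is *pending* until its parent has been processed. At most $O(\log n)$ nodes are pending at any time.

At a node $t$, the searcher queries the atoms of $\chi(t)$ that are not in memory, and the body variables of the rules assigned to $t$. It stops if a clause of $\Lambda(\Pi)$ is falsified. Otherwise, for each type, it chooses if possible one $t$-piece $X$ of that type for which the memory contains $\beta_r=0$ for all $r\in\mathrm{ES}(X)\cap\Pi_{\le t}$.

The node $t$ stores these pieces, their zeros, and the values of $\chi(t)$. Everything that is not stored by a pending node is erased. Each pending node has $(n+L)^{O(1)}$ possible contents, and only constantly many rules fit into one bag. So there are $(n+L)^{O(\log n)}$ configurations.

By the connectedness property of TDs, no variable is queried twice. Suppose the searcher processes the root without stopping. Its answers then satisfy (1) and (2), so they describe a model $I$ with the correct body values.

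Call a $t$-piece $X$ *open* if all rules of $\mathrm{ES}(X)\cap\Pi_{\le t}$ have false bodies in $I$. We claim that for each open $t$-piece, the searcher chooses a piece of the same type at $t$.

We argue by induction. Let $U\cap\chi_{\le t}$ be an open piece, with $U\in\mathcal L$. If $U$ meets $\chi_{\le t'}$ for a child $t'$, then it meets $\chi(t')$, and its $t'$-piece is open. Exchange this piece for the stored piece of the same type. An exchange at one child does not change the piece at the other child.

By Lemma 6, we obtain a $t$-piece of the original type. The zeros for its external supports below the children are stored. Its external supports assigned to $t$ are unchanged, and their body variables have just been queried. This proves the claim.

By Lemma 1(ii), there is a $U\in\mathcal L$ with $U\subseteq I$ such that all rules of $\mathrm{ES}(U)$ have false bodies. Let $t$ be the topmost node whose bag meets $U$. Then $U$ is an open $t$-piece, and $\mathrm{ES}(U)\subseteq\Pi_{\le t}$.

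Let $X'$ be the chosen piece of the same type. By Lemma 6, $\mathrm{ES}(X')\subseteq\Pi_{\le t}$. Moreover, $X'$ contains a true atom of $\chi(t)$. So the memory at $t$ falsified a clause (3) for $X'$, a contradiction. ∎

## 5 Comparison with Level Mappings

We finally show that resolution avoids both lower bounds once levels are available. A basic version of the encodings in [20, 1] suffices.

The CNF $\mathrm{Lev}(\Pi)$ gives each atom $a$ a level $\sigma(a)$, written with $\lceil\log_2\ell\rceil$ bits. It also has a variable $\pi_r$ for each rule $r$ with a head. Besides (1) and (2), it contains clauses expressing

$$a\rightarrow\bigvee_{r\text{ has head }a}\pi_r,\qquad \pi_r\rightarrow\beta_r,\qquad\pi_r\rightarrow\sigma(b)<\sigma(a).\tag{10}$$

The last condition is imposed whenever $r$ has head $a$ and $b\in B_r^+$ lies in the SCC of $a$. We write it with one clause per forbidden pair of levels.

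**Proposition 1 (Level Mappings).** *Let $\Pi$ be an inconsistent normal program of treewidth at most $k$ and SCC size at most $\ell$, with at most $d$ rules per atom, where $k,d\ge1$.*

*(a) A loop refutation of size $S$ yields a refutation of $\mathrm{Lev}(\Pi)$ of size $S\cdot\mathrm{poly}(\|\Pi\|)$.*

*(b) The formula $\mathrm{Lev}(\Pi)$ has a refutation of size $2^{O(k(d+\log\ell))}\cdot\mathrm{poly}(\|\Pi\|)$.*

*Proof.* For (a), it suffices to derive each clause (3). The searcher starts with $a=1$ and with $\beta_r=0$ for all $r\in\mathrm{ES}(U)$. In addition, it maintains one true *current* atom of $U$ and its level. The current atom is initially $a$.

Unless a clause is falsified, it finds a rule $r$ for the current atom with $\pi_r=\beta_r=1$. Then $r\notin\mathrm{ES}(U)$, so there is an atom $b\in B_r^+\cap U$. The searcher queries $b$ and its level. Unless a clause is falsified, $b$ is true and either has a smaller level in the same SCC or lies in a topologically earlier SCC.

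The searcher makes $b$ current and erases everything else except the initial memory. This descent terminates, and it has polynomially many configurations.

For (b), note that $\mathrm{Lev}(\Pi)$ is unsatisfiable by (a) and Theorem 1(a). To each bag containing an atom $a$, add its level bits and the variables $\beta_r,\pi_r$ of the rules with head $a$. Place the body variable of each headless rule in a new leaf bag, together with the atoms of that rule. This gives a TD of $\mathrm{Lev}(\Pi)$ of width $O(k(d+\log\ell))$, and the bound of [4] applies. ∎

For the programs of Theorem 1(b), level mappings thus reduce the size from $2^{\Omega(k\ell)}$ to $2^{O(k\log\ell)}$. For those of Theorem 2(a), they reduce it from $n^{\Omega(\log n)}$ to a polynomial.

## 6 Conclusion and Future Work

The guarantee of [1] for SCC-bounded programs does not carry over to resolution with loop formulas. With a bounded number of rules per atom, the exponent grows from $k\log\ell$ to $k\ell$. Even constant treewidth together with polynomially many loops leaves a worst case of $n^{\Theta(\log n)}$. Level mappings therefore do more than represent many loop formulas compactly: they shorten proofs even when the loop formulas already have polynomial total size.

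We have not determined the optimal dependence on $d$ in Theorem 1(a), or on $k$ in the exponent of Theorem 2(b). It would also be useful to know whether a solver can recover the bound of [1] by introducing levels only for selected components during search.
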